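# Variational Wasserstein gradient flow can need exponentially many particles

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Wasserstein gradient flow of Fan, Zhang, Taghvaei and Chen runs the JKO scheme on samples by replacing an $f$-divergence with a maximum over a class of critics. Its theory bounds the approximation and generalization errors of this class. We determine how far these errors control the particle scheme when each step is solved exactly and the particles move freely. If the class contains the critics of a smooth exact trajectory, the sampling error grows by a factor of at most $2+O(a)$ per step of size $a$. For the KL divergence between unit-covariance Gaussians, and a small class containing the affine functions, roughly $4^K$ particles therefore suffice for $K$ steps. The base $4$ is optimal. For every $\beta\in(1,4)$, in high enough dimension and for small enough steps, we construct such a class with which $\beta^K$ particles stay a constant distance from the target forever. Every $\beta<27/8$ is attained in all dimensions. For polynomially small steps and Lipschitz log-densities, we also show that adding one feature to any Lipschitz class can force the sample size of importance sampling.

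## 1 Introduction

The JKO scheme (Jordan et al., 1998) computes a Wasserstein gradient flow through a sequence of proximal steps. Objectives such as the Kullback–Leibler (KL) divergence depend on a density, so these steps cannot be applied directly to samples. Fan et al. (2022) removed this obstacle by restricting the dual formula for an $f$-divergence to a class $\mathcal H$ of critics.

They support the method with two kinds of results. The first concerns fixed distributions: the restricted divergence is accurate when $\mathcal H$ approximates the optimal critic, and it generalizes when $\mathcal H$ has small Rademacher complexity (their Propositions 4.3 and 4.4). The second concerns the iteration. For a spherical Gaussian target in $\mathbb R^n$, with translations as transport maps, $N$ samples give an objective error $O(n/N)$ after many steps (their Proposition 4.5). They leave the general stability of the particle scheme open.

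It is natural to hope that approximation and generalization imply stability, with the errors of successive steps adding up. We show that the errors can multiply instead, and we find the worst-case factor. This happens in the same Gaussian example, with zero approximation error, once the maps are not restricted to translations.

The paper makes three contributions.

i) For any $f$-divergence, and any class containing the critics of a smooth exact trajectory, the error at most doubles per step, up to a factor $1+O(a)$ and a generalization term (Theorem 4.1). In the Gaussian example with a small class, the squared error after $K$ steps is at most of order $n4^K/N$, up to logarithms.

ii) The base $4$ cannot be lowered uniformly in the dimension (Theorem 4.3). The construction needs a small step size. It uses at most $2K$ perturbations of affine critics, each 1-Lipschitz and bounded by $2a$. It gives failure with $e^{c/a}$ particles even when the initial KL divergence is $1/2$.

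iii) For polynomially small steps, a single added feature can confine the particles to the region that importance sampling would reach (Theorem 4.5). This holds for any Lipschitz class when the log-densities are Lipschitz. In the Gaussian example it holds for a vector space of critics of dimension $n+2$.

**Related works:** Caucheteux et al. (2026) show that the objective of Fan et al. is equivalent to those of several other generative methods, including that of Choi et al. (2024). Cheng et al. (2024) and Di Marino et al. (2025) prove convergence of inexact JKO schemes without exponential error growth. They measure each error against the true JKO problem at the *computed* iterate. Our results show that accuracy along the *exact* trajectory cannot replace that assumption. Deng et al. (2026) prove convergence of other particle JKO schemes as $N\to\infty$ for a fixed number of steps.

For smooth kernel critics, Arbel et al. (2019) and Glaser et al. (2021) give Grönwall-type particle bounds that grow exponentially in time. Theorem 4.1(2) is an implicit counterpart, and our main contribution is the lower bounds. Weak critics can fail to identify a distribution (Arora et al., 2017). The failure here is different, because the population scheme with the same critics is exact.

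Zhou (2026) shows that small score errors need not give Wasserstein convergence for diffusion models. Exponential error amplification under realizability is known in offline reinforcement learning (Wang et al., 2021). Pinning of minimizing movements by small oscillations is also well known (Ansini et al., 2019). Our barriers are related to that effect, but they must arise as optimal critics, and they are switched on only by sampling error.

## 2 Background

### 2.1 Variational objective

For a target $Q$ and a class $\mathcal H$ of continuous functions, put
$$J(h,P)=\int h\,dP-\int f^*(h)\,dQ,\qquad D^{\mathcal H}(P\|Q)=\sup_{h\in\mathcal H}J(h,P).$$
Then $J(h,P)\le D_f(P\|Q)$, with equality at $h=f'(dP/dQ)$ (Nguyen et al., 2010). For the KL divergence we always allow a constant to be added to the critic. Optimizing that constant gives the form
$$J(h,P)=\int h\,dP-\log\int e^h\,dQ .$$
Integrals against $Q$ are taken to be exact, as in Proposition 4.5 of Fan et al.

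### 2.2 JKO scheme on particles

For $Y\in(\mathbb R^n)^N$, write $P_Y=\frac1N\sum_i\delta_{Y_i}$ and $\|Y\|^2=\frac1N\sum_i|Y_i|^2$. Let $Y^0=X^0$ be an i.i.d. sample from $P_0$. The particle scheme is
$$Y^k\in\operatorname*{arg\,min}_Y\ \frac1{2a}\|Y-Y^{k-1}\|^2+D^{\mathcal H}(P_Y\|Q).\tag{1}$$

Let $P_k^*$ be the exact JKO iterates of $D_f(\cdot\|Q)$ from $P_0$. We call $h_k^*=f'(dP_k^*/dQ)$ the *exact critics*. Define
$$\operatorname{prox}_h(x)=\operatorname*{arg\,min}_y\ h(y)+\frac{|y-x|^2}{2a}.$$
For a smooth trajectory, the JKO optimality condition reads
$$P_k^*=\operatorname{prox}_{h_k^*}\sharp P_{k-1}^*.\tag{2}$$
Hence the points $X_i^k=\operatorname{prox}_{h_k^*}(X_i^{k-1})$ form an i.i.d. sample from $P_k^*$. We measure the error of (1) by $\xi_k=\|Y^k-X^k\|$.

### 2.3 Spherical Gaussian example

Take the KL divergence, $P_0=\gamma=\mathcal N(0,I_n)$ and $Q=\mathcal N(\eta,I_n)$. Choose coordinates so that $\eta=b\mathbf e$, where $b=|\eta|$ and $\mathbf e$ is the first basis vector. Let
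$$\gamma_m=\mathcal N(m\mathbf e,I_n),\qquad \ell_m=\log\frac{d\gamma_m}{dQ},\qquad m_k=b\big(1-(1+a)^{-k}\big).$$
Then $P_k^*=\gamma_{m_k}$ and $m_k-m_{k-1}=a(b-m_k)$. The exact critics $\ell_{m_k}$ belong to the space $\mathcal A$ of affine functions.

## 3 Methods

We solve the steps of (1) by exhibiting saddle points. All proofs appear in Appendix A.

**Lemma 3.1.** *Let $h\in\mathcal H$. Suppose that each $Y_i=\operatorname{prox}_h(Y_i^{k-1})$ is uniquely defined, and that $h$ maximizes $J(\cdot,P_Y)$ over $\mathcal H$. Then $Y$ is the unique solution of (1).*

The same argument applies to distributions. Under (2), the population scheme is therefore exact whenever $\mathcal H$ contains the exact critics, whatever else it contains.

Our main construction uses potentials that sweep the particles out of a thin layer. Let $\Omega$ be an open ball or half-space, and call $t(z)=\operatorname{dist}(z,\Omega^c)$ the *depth* of $z$. For $0\le c<d$, with $d$ at most the radius if $\Omega$ is a ball, define
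$$\psi_{\Omega,c,d}(z)=\frac{u(t(z))}{a},\qquad u(t)=c\min(t,d)-\tfrac12\min(t,d)^2.\tag{3}$$

**Lemma 3.2.** *The proximal map of $\psi_{\Omega,c,d}$ moves every point of depth in $(c,d]$ along the normal to depth $d$. It fixes deeper points and points outside $\overline\Omega$. In all these cases the minimizer is unique.*

The following picture explains the constants. A critic gains value by being low where particles are missing. If a layer of depth $c$ is empty, a critic of the form (3) can widen it to depth $d$ and still have positive first-order gain, provided that
$$\int_0^d(d-t)\Big(c-\frac{d+t}{2}\Big)\,\mu(dt)>0,$$
where $\mu$ is the original distribution of the depth. For a half-space, $\mu$ is locally uniform and the condition is $d<3c/2$. The squared error is proportional to $d^3$, which gives the factor $27/8$. In a high-dimensional ball, $\mu$ concentrates near $0$ and the condition becomes $d<2c$. The squared error is then proportional to $d^2$, which gives the factor $4$.

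## 4 Theoretical results

### 4.1 Upper bound

Define the generalization gap along the exact trajectory by
$$\epsilon_k=D^{\mathcal H}(P_{X^k}\|Q)-J(h_k^*,P_{X^k}).$$
Call $\mathcal H$ *$B$-semiconvex* if $h+\frac B2|\cdot|^2$ is convex for every $h\in\mathcal H$.

**Theorem 4.1.** *Assume (2), and assume that each $h_k^*$ belongs to $\mathcal H$ and is $C^2$ with $\|\nabla^2h_k^*\|\le L<1/a$. Every solution of (1) satisfies the following.*

1. *(any class)* $\displaystyle\ \xi_k\le\frac{2\,\xi_{k-1}}{(1-aL)^2}+\sqrt{\frac{2a\epsilon_k}{1-aL}}$.
2. *(semiconvex class) If $\mathcal H$ is $B$-semiconvex and $aB<1$, then* $\displaystyle(1-aB)\,\xi_k^2\le\frac{\xi_{k-1}^2}{(1-aL)^3}+2a\epsilon_k$.

*Moreover $\mathbb E\epsilon_k\le2\mathcal R_N(\mathcal H,P_k^*)$, where $\mathcal R_N$ is the Rademacher complexity.*

In the Gaussian example, say that $\mathcal H$ has *size* $M$ if $\mathcal A\subseteq\mathcal H\subseteq\mathcal A+\Psi$, where the functions in $\Psi$ are bounded by $6$ and are covered by $M$ balls of radius $1/N$ in the uniform norm.

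**Corollary 4.2.** *In the Gaussian example, let $\mathcal H$ have size $M$, let $\delta\in(0,1)$, and let $N\ge2n/\delta$. With probability at least $1-\delta$,*
$$\xi_K^2\le Ca\,4^K\,\frac{n\log N+\log(KM/\delta)}N,$$
*where $C$ is an absolute constant. If $\mathcal H$ is $B$-semiconvex and $aB\le1/2$, then $4^K$ can be replaced by $Ke^{2BaK}$.*

### 4.2 Optimality of the base

**Theorem 4.3.** *For every $\beta\in(1,4)$ there is $n_0(\beta)$, equal to $1$ when $\beta<27/8$, with the following property. Let $n\ge n_0(\beta)$, $\delta\in(0,1)$ and $a\le a_0(\beta,n,\delta)$. In the Gaussian example, suppose that*
$$K\ge a^{-1/2},\qquad \tfrac12\le|\eta|(1+a)^{-K}\le1,\qquad N=\lceil\beta^K\rceil.$$
*There is a deterministic class with $\mathcal A\subseteq\mathcal H\subseteq\mathcal A+\Psi$, where $\Psi$ consists of at most $2K$ functions that are 1-Lipschitz and bounded by $2a$, such that with probability at least $1-\delta$:*

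1. *every step of (1) has a unique solution;*
2. *$\xi_k\ge1/50$ for all $k\ge K+1/a$;*
3. *$W_2(P_{Y^k},Q)\ge1/50$ for all $k\ge K$.*

This class has size $2K$. Fixing $a$ and letting $K\to\infty$ shows that no smaller base can replace $4$ in Corollary 4.2, even if the constant may depend on $n$, $a$ and $\delta$.

The target need not be far away. For $|\eta|=1$ we may take $K=\lfloor(\log2)/a\rfloor$. The initial KL divergence is then $1/2$, and the population scheme converges geometrically. Yet $e^{c/a}$ particles fail, already on the line.

**Remark 4.4.** Fan et al. draw a fresh sample at each step and push it through the earlier maps. Conclusion 3 also holds in that model, for $K\le k\le N$, if each map is extended off its batch as the proximal map of the optimal critic. There is no conflict with their Proposition 4.5, whose proof uses translations and affine critics.

### 4.3 One additional feature

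The class in Theorem 4.3 is not convex. For smaller steps and distant targets, one feature with a linear output weight is enough.

**Theorem 4.5.** *Consider the KL divergence.*

1. *(any Lipschitz class) Let $P_0$ and $Q$ have positive densities. Suppose that the log-density of $Q$, the function $\log(dQ/dP_0)$, and all members of a class $\mathcal H_0\ni0$ are $\Lambda$-Lipschitz. Given $N$ and $\delta\in(0,1)$, there is a continuous $\psi:\mathbb R^n\to[-1,1]$ with the following property. If $\mathcal H=\mathcal H_0+[-1,1]\psi$ and $a\le(400n\Lambda)^{-2}$, then with probability at least $1-\delta$ no particle of any solution of (1) ever enters*
$$\{dQ/dP_0\ge eN/\delta\}.$$

2. *(linear class) In the Gaussian example, let $b\ge3$, $0<z<b$ and $a\le(1600b)^{-2}$. There is an $O(b^2)$-semiconvex $\psi:\mathbb R^n\to[-1,1]$ with the following property. If $\mathcal H=\mathcal A+\mathbb R\psi$ or $\mathcal H=\mathcal A+[0,6]\psi$, then with probability at least $1-Ne^{-z^2/2}$ no particle of any solution of (1) ever enters $\{x_1>z\}$.*

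In part 1, the feature cannot worsen approximation, and it adds at most $N^{-1/2}$ to the Rademacher complexity. Suppose that $\log(dQ/dP_0)$ concentrates under $Q$. Then the excluded set carries most of the target's mass until $\log N$ is about $\mathrm{KL}(Q\|P_0)$. This is the threshold for importance sampling (Chatterjee and Diaconis, 2018).

In part 2, the class $\mathcal A+\mathbb R\psi$ has the positivity and moment-matching properties in Proposition 4.1 of Fan et al., and its inner maximization is concave. Taking $z=b-1$ shows that it needs $\exp((1-o(1))b^2/2)$ particles as $b\to\infty$.

Part 2 also shows that the second bound of Corollary 4.2 has the right form. The class $\mathcal A+[0,6]\psi$ has size $O(N)$ and $B=O(b^2)$. Take $z=b/3$. By time $aK=1$ the exact mean has moved at least $b/2$, so tracking it requires $e^{\Omega(B)}$ particles.

## 5 Conclusion

In the Gaussian example, realizability and generalization guarantee accuracy for about $\log_4N$ steps. In the worst case they guarantee no more. A better guarantee must use further information, such as a curvature bound on the critics or a restriction on the maps.

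Our lower bounds use specially designed classes and exact optimization. They do not assert that commonly trained networks fail. The optimal base in a fixed dimension remains open between $27/8$ and $4$. We also do not know whether the base $4$ is optimal for convex classes.

## Appendix A: Proofs

Section A.1 proves the two lemmas, and Section A.2 the upper bounds. Sections A.3 and A.4 prove the two lower bounds and are independent of each other.

### A.1 Proof of the lemmas in Section 3

*Lemma 3.1.* Replacing $D^{\mathcal H}$ by $J(h,\cdot)$ in (1) gives a lower bound on the objective. This lower bound is uniquely minimized at $Y$, where it equals the objective. ∎

*Lemma 3.2.* Let $s$ and $t$ be the signed depths of $x$ and $y$, and put $u(t)=0$ for $t<0$. We have $|x-y|\ge|s-t|$, with equality only for motion along the normal. The derivative of $u(t)+\frac12(t-s)^2$ is $c-s$ on $(0,d)$ and $t-s$ outside $[0,d]$. It is nondecreasing. The unique minimizer is thus $t=d$ if $c<s\le d$, and $t=s$ if $s<0$ or $s>d$. ∎

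### A.2 Proof of Theorem 4.1 and Corollary 4.2

Put
$$F(Y)=aD^{\mathcal H}(P_Y\|Q)+\tfrac12\|Y-Y^{k-1}\|^2,\qquad F_*(Y)=aJ(h_k^*,P_Y)+\tfrac12\|Y-Y^{k-1}\|^2.$$
Then $F_*\le F$ and $F(X^k)=F_*(X^k)+a\epsilon_k$. The function $F_*$ is minimized at $Z=\operatorname{prox}_{h_k^*}(Y^{k-1})$, and its Hessian lies between $1-aL$ and $1+aL$. The proximal map is $(1-aL)^{-1}$-Lipschitz, so $\|Z-X^k\|\le\xi_{k-1}/(1-aL)$.

From $F_*(Y^k)\le F(Y^k)\le F(X^k)$ we obtain
$$(1-aL)\|Y^k-Z\|^2\le(1+aL)\|X^k-Z\|^2+2a\epsilon_k .$$
The triangle inequality and $1+aL\le(1-aL)^{-1}$ give part 1.

In part 2, $F$ is $(1-aB)$-strongly convex, being a supremum of such functions. Therefore
$$\frac{1-aB}2\,\xi_k^2\le F(X^k)-F(Y^k)\le F_*(X^k)-F_*(Z)+a\epsilon_k\le\frac{1+aL}{2}\|X^k-Z\|^2+a\epsilon_k,$$
which gives the claim.

Finally, $D^{\mathcal H}(P_{X^k}\|Q)\le D_f(P_k^*\|Q)+\sup_h\int h\,d(P_{X^k}-P_k^*)$, while $\mathbb EJ(h_k^*,P_{X^k})=D_f(P_k^*\|Q)$. Symmetrization gives the bound on $\mathbb E\epsilon_k$. ∎

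For the corollary, $L=0$ and $\epsilon_k$ is at most the supremum of
$$G(g)=\int g\,dP_{X^0}-\log\int e^g\,d\gamma$$
over $g(x)=v\cdot x+\psi(x+m_k\mathbf e)$, with $v\in\mathbb R^n$ and $\psi\in\Psi$.

By Markov's inequality, the sample mean has norm at most $1$ with probability at least $1-\delta/2$. On that event $G\le|v|-|v|^2/2+12$, which is negative for $|v|>6$. For $|v|\le6$, the gradient of $G$ in $v$ is the sample mean minus the mean of a bounded tilt of $\mathcal N(v,I_n)$. It is therefore bounded by an absolute constant. Also $G$ is 2-Lipschitz in $\psi$ for the uniform norm.

Up to an error $O(1/N)$, it thus suffices to consider $(13N)^nM$ functions for each $k$. Each fixed $g$ satisfies $\mathbb Ee^{NG(g)}=1$. Markov's inequality and a union bound give
$$\max_{k\le K}\epsilon_k\le C\,\frac{n\log N+\log(KM/\delta)}N$$
with probability at least $1-\delta$. Iterating Theorem 4.1 from $\xi_0=0$ finishes the proof. ∎

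### A.3 Proof of Theorem 4.3

The symbols $O$ and $o$ refer to $a\to0$, uniformly in $K$, $\eta$ and the step. Their constants may depend on $\beta,n,\delta$. Since $K\ge a^{-1/2}$, the ratio $K/N$ is smaller than any power of $a$. Write $\phi$ for the standard normal density on $\mathbb R$. Note that $b-m_K\in[\frac12,1]$, so $m_k-m_{k-1}\ge a/2$ for $k\le K$.

For a distribution $P$ with mean $(\bar y_1,\bar y')\in\mathbb R\times\mathbb R^{n-1}$, call $J(h,P)-\frac12(\bar y_1-b)^2$ the *score* of $h$. The best affine critic has score $\frac12|\bar y'|^2$. For bounded $g$, the score of $\ell_m+g$ is
$$-\tfrac12(\bar y_1-m)^2+\int g\,dP-\log\int e^g\,d\gamma_m.\tag{4}$$

At step $k\le K$ we use the moving coordinate $z=y-m_k\mathbf e$. The proximal map of $\ell_{m_k}+\psi(\cdot-m_k\mathbf e)$ sends $m_{k-1}\mathbf e+z$ to $m_k\mathbf e+\operatorname{prox}_\psi(z)$. Define
$$S(\psi,\nu)=\int\psi\,d(\nu-\gamma)-\int\psi^2\,d\gamma .$$
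This is additive over potentials with disjoint supports. Let $\nu$ be the distribution in the moving coordinate, and $\bar z$ its mean. For $|\psi|\le1$ we have $e^\psi\le1+\psi+\psi^2$. By (4), the critic above therefore has positive score and beats every affine critic if
$$S(\psi,\nu)>\tfrac12|\bar z|^2.\tag{5}$$

#### Step 1: A sequence of potentials

Fix a constant $\Gamma\ge1$. We construct potentials $\psi_1,\dots,\psi_K$ and positive *levels* $\mathcal E_1=\Gamma/N,\mathcal E_2,\dots,\mathcal E_K$. Let $\bar\nu_k$ be the image of $\gamma$ under the proximal maps of $\psi_1,\dots,\psi_k$. The following will hold, with $c_0\in(0,1]$ and $C_0$ depending only on $\beta$.

- **(P1)** $S(\psi_1,\bar\nu_1)\ge-\mathcal E_1$, and $S(\psi_k,\bar\nu_k)\ge c_0\mathcal E_k$ for $k\ge2$.
- **(P2)** $\int\psi_k^2\,d\bar\nu_k\le\mathcal E_k$, and the mean of $\bar\nu_k$ has squared norm $o(\mathcal E_k)$.
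- **(P3)** $\sum_k(N\mathcal E_k)^{-1}\le C_0/\Gamma+o(1)$.
- **(P4)** Each $\psi_k$ is 1-Lipschitz and vanishes on $\{z_1>5\}$. Either it is $O(a^3)$ uniformly, or it is a function of $z_1$ with total variation at most $a/1000$.
- **(P5)** Points with $z_1>0$ keep $z_1>0$ and move by $O(a^2)$ in total. Points with $z_1<0$ move only in the direction $-\mathbf e$, by at most $a/24$ per step. Their final first coordinate is $\min(z_1,-10a)$.

We ignore the null set of points on the boundaries used below.

**Half-space moves.** Choose $p\in(1,3/2)$, with $p^3>\beta$ if $\beta<27/8$. Choose $\sigma\in(2/3,1/p)$, and put $\kappa=(\sigma/2-1/3)/4<1/24$.

An *opening* of width $d\le a^2$ is the potential $\psi_{\{z_1<0\},0,d}$. It empties the slab $\{-d<z_1<0\}$. For the resulting distribution,
$$S\ge-\frac{\phi(0)d^3}{3a}-\frac{d^4}{4a^2}\ge-\frac{d^3}{3a}.\tag{6}$$

If the empty slab has width $d_{\rm old}$, a *widening* uses
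$$d=\min\{pd_{\rm old},\ d_{\rm old}+(1-1/p)\kappa a,\ 10a\},\qquad w=\min(d,\kappa a),$$
and the potential $\psi=\psi_{\{z_1<w-d\},\sigma w,w}$. We have $d-d_{\rm old}\le(1-1/p)w$. So all the mass in this half-space has depth at least $w/p>\sigma w$, and by Lemma 3.2 the empty slab grows to width $d$. The new distribution $\bar\nu$ satisfies
$$a\int\psi\,d(\bar\nu-\gamma)=\int_0^d\big(u(w)-u(t-d+w)\big)\phi(t)\,dt .$$
The part over $[0,d-w]$ is nonnegative, because $u(w)>0$. The remaining part is $(4\kappa\phi(0)+o(1))w^3$, because $\int_0^w(u(w)-u(t))\,dt=(\sigma/2-1/3)w^3$. Also $\psi^2\le w^4/(4a^2)\le\kappa w^3/(4a)$. Since $4\phi(0)>3/2$,
$$S(\psi,\bar\nu)\ge\kappa w^3/a.\tag{7}$$

We give a widening the level $w^3/a$. Under repeated widenings, $w$ is multiplied by $p$ until it reaches $\kappa a$. After $O(1)$ further steps $d=10a$, and later widenings move no mass.

**The case $\beta<27/8$.** Let $\psi_1$ be the opening with $d^3/a=\Gamma/N$, and let all later potentials be widenings. The width reaches $10a$ within $\log N/(3\log p)+O(1)<K$ steps.

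**The case $\beta\ge27/8$.** Choose
$$\beta<\beta_1<q^2<4,\qquad \tfrac12<\theta<\tfrac1q,\qquad \alpha=\tfrac12\big(\theta-\tfrac12\big).$$
Choose an integer $\tau\ge1$ with $(\beta_1/q^2)^\tau\le\alpha$, and put $n_0=\lceil q^\tau/\alpha\rceil$.

Let $A_i=\beta_1^{(i-1)\tau}\Gamma/N$, and let $I$ be the last index with $A_I\le a^{2n+3}$. Choose disjoint balls $B_1,\dots,B_I$ whose radii $r_i$ satisfy
$$\gamma(B_i)\,r_i^2/a=A_i .$$
In a bounded region this means $r_i\asymp(aA_i)^{1/(n+2)}$, so $\sum_ir_i=O(a^2)$. We can therefore place the odd balls within $O(a^2)$ of $2\mathbf e$, and the even balls within $O(a^2)$ of $4\mathbf e$.

In $B_i$, put $d_j=q^{j-\tau}r_i$. *Move $0$* is the potential $\psi_{B_i,0,d_0}$. For $1\le j\le\tau$, *move $j$* is $\psi_{B_i,\theta d_j,d_j}$. Since $d_{j-1}>\theta d_j$, all the mass in $B_i$ has depth at least $d_j$ after move $j$. The integral of the potential is then $u(d_j)\gamma(B_i)/a$. The integral of its square, before or after the move, is at most $(r_i^2/a)A_i=o(A_i)$.

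Move $0$ is nonpositive, so it has
$$S\ge-\big(\tfrac12+o(1)\big)q^{-2\tau}A_i.\tag{8}$$
For $j\ge1$ we have $u(d_j)=2\alpha d_j^2$ and $u(t)\le\theta d_jt$. The mean depth in $B_i$ under $\gamma$ is $(1+o(1))\,r_i/(n+1)$, and $r_i/(n+1)\le\alpha d_0$. Hence move $j$ has
$$S\ge(2-\theta-o(1))\,\alpha d_j^2\gamma(B_i)/a\ge\alpha q^{2(j-\tau)}A_i.\tag{9}$$

Let $\psi_1$ be move $0$ in $B_1$. Then, for $i=1,\dots,I$, perform moves $1,\dots,\tau$ in $B_i$, giving these steps the level $A_i$. To move $\tau$ in $B_i$, add move $0$ in $B_{i+1}$ if $i<I$. If $i=I$, add instead the half-space opening with $d^3/a=\alpha A_I$. All remaining potentials are widenings.

The two summands of a combined step have supports at distance at least $1$. A proximal map moves points by at most $\sqrt{2a\operatorname{osc}\psi}=o(1)$, so the summands act independently. By (6), (8), (9) and the choice of $\tau$, a combined step has $S\ge\alpha A_i/3$.

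The ball moves take at most $K\log\beta/\log\beta_1+O(1)$ steps. Since $A_I\asymp a^{2n+3}$, the slab then reaches width $10a$ in $O(\log(1/a))=o(K)$ steps. So this happens before step $K$.

**Verification of (P1)–(P5).** Property (P1) follows from (6)–(9). The first bound in (P2) follows from the bounds on $\psi^2$ above. For the mean, a ball contributes at most $\gamma(B_i)r_i\le\sqrt{aA_i}$, and these bounds form a geometric series. The slab contributes at most $d^2$. We have $d^4=O(a^2\mathcal E_k)$, since $d=O(w)$ in a widening.

For (P3), the levels grow geometrically within each phase until they equal $\kappa^3a^2$. The remaining steps contribute $O(K/(Na^2))=o(1)$. For (P4), ball moves and openings are $O(a^3)$, and a widening has total variation at most $w^2/(2a)\le\kappa^2a/2$. All slopes are at most $\kappa$ or $O(a)$. Property (P5) follows from Lemma 3.2.

#### Step 2: The class of critics

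Let $\chi_1,\dots,\chi_{M_0}$ be smooth functions with disjoint compact supports in $\{z_1>6\}$, such that $\int\chi_j\,d\gamma=0$ and $\int\chi_j^2\,d\gamma=1$. The constant $M_0$ is chosen in Step 3.

Put $z_*=m_K-10a$, and define a barrier by
$$g_*(y)=aV\Big(\frac{y_1-z_*}a\Big),\qquad V(t)=\big(\tfrac32-|t-\tfrac32|\big)_+-\big(\sqrt{2.26}-|t-6|\big)_+ .$$
Note that $\int V=-1/100$. The class $\mathcal H$ consists of $\mathcal A$ and the critics
$$\begin{aligned}
h_{1,j}&=\ell_{m_1}+(\psi_1+N^{-1/2}\chi_j)(\cdot-m_1\mathbf e),&&1\le j\le M_0,\\
h_k&=\ell_{m_k}+\psi_k(\cdot-m_k\mathbf e),&&2\le k\le K,\\
h^m&=\ell_m+g_*,&&m\in\mathcal M=[m_K+a/4,\ b].
\end{aligned}$$
For small $a$, it has the form stated in the theorem.

Let $G(m)=-\log\int e^{g_*}d\gamma_m$. Expanding the exponential gives $G(m)=a^2\phi(z_*-m)/100+O(a^3)$. On $\mathcal M$ we have $|z_*-m|\le1+10a$, so
$$a^2/500\le G(m)\le a^2/200,\qquad G'(m),\,G''(m)=O(a^2).\tag{10}$$

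#### Step 3: The sample

Let $\nu_k$ be the empirical measure obtained by applying the proximal maps of $\psi_1,\dots,\psi_k$ to $X^0$. Its points are i.i.d. from $\bar\nu_k$. By (P2) and Chebyshev's inequality,
$$\Big|\int\psi_k\,d(\nu_k-\bar\nu_k)\Big|\le\frac{c_0\mathcal E_k}2,\qquad |\operatorname{mean}(\nu_k)|^2\le\frac{c_0\mathcal E_k}2,\tag{11}$$
except with probability $C(\beta,n)/(N\mathcal E_k)$. By (P3), we can fix $\Gamma$ so that (11) holds for all $k\le K$ with probability at least $1-\delta/3$.

The variables $\zeta_j=\sqrt N\int\chi_j\,dP_{X^0}$ converge jointly to independent standard normals. Choose $M_0$ large and then a small fixed margin. With probability at least $1-\delta/3$, the largest of them, $\zeta_{j_*}$, is at least $3\Gamma+2$ and exceeds all the others by that margin.

Write $d_{\rm Kol}$ for the Kolmogorov distance between first marginals. The Dvoretzky–Kiefer–Wolfowitz inequality $\Pr(d_{\rm Kol}>t)\le2e^{-2Nt^2}$ and a Gaussian tail bound give
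$$d_{\rm Kol}(P_{X^0},\gamma)\le a^2,\qquad|\operatorname{mean}(P_{X^0})|\le a^2,\tag{12}$$
except with probability $O(e^{-cNa^4})$. We work on the intersection of these three events. Call particle $i$ *upstream* if $X^0_{i,1}<0$, and *downstream* otherwise.

The following criterion keeps each critic inactive outside its own step. Let $j\le K$, let $Y$ be a configuration, and put $s=|\bar y_1-m_j|$. Suppose that
$$s\ge a/5,\qquad\max_i|Y_{i,1}-X^0_{i,1}-m_j|\le11a+3s.\tag{13}$$
Then every critic assigned to step $j$ has negative score at $P_Y$.

Indeed, write that critic as $\ell_{m_j}+g$. By (4) and Jensen's inequality, its score is at most $-s^2/2+\int g\,d(P_Y-\gamma_{m_j})$. In the first case of (P4), the integral is $O(a^3)$. In the second case, (12) and (13) give $d_{\rm Kol}(P_Y,\gamma_{m_j})\le58s$. Integration by parts then bounds the integral by $58sa/1000\le0.29s^2$.

#### Step 4: The first $K$ steps

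Define $Y^1,\dots,Y^K$ by applying the proximal maps of $h_{1,j_*},h_2,\dots,h_K$. We check the hypothesis of Lemma 3.1 at each step.

The term $N^{-1/2}\chi_{j_*}$ has a single-valued proximal map. It moves only points in $\{z_1>6\}$, each by $O(aN^{-1/2})$. It therefore changes no integral of a $\psi_k$, and it changes the mean by $o(\sqrt{\mathcal E_k})$.

*Affine critics.* For $k\ge2$, (P1) and (11) give (5). For $k=1$, the left side of (5) is at least $(\zeta_{j_*}-1-3\Gamma/2-o(1))/N>\Gamma/N$, so (5) holds again. In particular, the intended critic has positive score.

*The other first-step critics, at $k=1$.* We have
$$\int e^{\psi_1+N^{-1/2}\chi_j}d\gamma=\int e^{\psi_1}d\gamma+\frac1{2N}+O(N^{-3/2}).$$
So the score of $h_{1,j}$ is $(\zeta_j+o(1))/N$ plus a term independent of $j$. It is largest at $j_*$.

*Critics of a step $j\ne k$.* By (P5) and (12), the mean of $Y^k$ is $m_k\mathbf e+O(a^2)$. Each particle has moved by at most $10a$ in the moving coordinate, and $|m_j-m_k|\ge a/2$. Hence (13) holds.

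*Barrier critics.* The function $g_*$ is at most $3a/2$, and is positive only on the wall $\{z_*<y_1<z_*+3a\}$. By (P5), upstream particles advance in the original coordinates and end at $y_1\le z_*$. So they never meet the wall. Downstream particles have $y_1>m_k$.

If $m_k\ge m_K-7a$, the wall is therefore empty. By (4) and (10), the score of $h^m$ is then at most $-(1/32-o(1))a^2+a^2/200<0$. Otherwise $m-m_k\ge7a$, and the wall has mass at most $2a$ by (P5) and (12). The score is then at most $-24a^2+4a^2<0$.

Thus $Y^1,\dots,Y^K$ are the unique solutions of (1).

#### Step 5: All later steps

At step $K$, upstream particles have $y_1\le z_*$ and downstream particles have $y_1\ge z_*+10a$. We show by induction that this persists.

For $m\in\mathcal M$, put $v=b-m\in[0,1]$. The proximal map of $h^m$ changes only the first coordinate. In the variable $(y_1-z_*)/a$, it sends $x$ to the minimizer of $V(t)+\frac12(t-x-v)^2$.

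Direct inspection gives $V(t)+t^2/2-t>0$ for all $t>0$. Hence a point $x\le0$ goes to $\min(x+v,0)$. Also $V>-2$, and $V(t)<0$ only when $t<8$. Hence a point $x\ge10$ goes to $x+v$. Both minimizers are unique. So the separation is preserved, no particle moves backwards, and $g_*$ vanishes at every particle.

Let $\bar y_1(m)$ be the first coordinate of the mean after this map. It is continuous in $m$. The score of $h^{m'}$ at the new configuration is
$$-\tfrac12(\bar y_1(m)-m')^2+G(m'),$$
which is strictly concave in $m'$ by (10). Put $\Delta(m)=\bar y_1(m)-m+G'(m)$. By continuity, we can choose $m\in\mathcal M$ so that one of the following holds:

- $\Delta(m)=0$;
- $m$ is the left endpoint and $\Delta(m)\le0$;
- $m=b$ and $\Delta(m)\ge0$.

Then $h^m$ is the best barrier critic at the configuration $Y^k$ that it produces. We claim that
$$m_K+a/4\le\bar y_1\le b+O(a^2)\qquad\text{for all }k>K.\tag{14}$$
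For the upper bound, either $m<b$ and $\Delta(m)\le0$, or $m=b$ and no particle moves.

For the lower bound, the mean is nondecreasing, so it suffices to treat $k=K+1$. At that step $\bar y_1\le m_K+a+O(a^2)$. The choice of $m$ then gives $m\le m_K+2a$, so $v\ge1/2-2a$. Only particles with $-11a\le X^0_{i,1}<0$ can be slowed, and their fraction is $O(a)$. Hence $\bar y_1\ge m_K+a/2-O(a^2)$, which proves (14).

By (10) and (14), the score of $h^m$ is at least $a^2/500-O(a^4)$. The best affine score is $\frac12|\bar y'|^2=O(a^4)$, which is smaller.

It remains to consider the critics of steps $j\le K$. Let $R$ be the distance travelled by the downstream particles since step $K$. They make up more than a third of the sample, so $\bar y_1\ge m_K+R/3-O(a^2)$. Therefore $s=\bar y_1-m_j\ge a/4$, and
$$|Y^k_{i,1}-X^0_{i,1}-m_j|\le10a+(m_K-m_j)+R\le11a+3s .$$
So (13) holds, and these critics have negative scores. By Lemma 3.1, $Y^k$ is the unique solution of (1).

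#### Step 6: The error

For $k\ge K$, all upstream particles have $y_1\le m_K\le b-1/2$. The 1-Lipschitz function $\min\{1/4,(b-1/4-y_1)_+\}$ therefore has empirical mean at least $(1/2-a^2)/4$. Its mean under $Q$ is less than $0.101$. This gives $W_2\ge W_1\ge1/50$.

For $k\ge K+1/a$ we have $m_k-m_K\ge1/4$. Every particle with $-1/8<X^0_{i,1}<0$ then satisfies $|X_i^k-Y_i^k|\ge1/8$. By (12), the fraction of such particles is at least $0.049$. Hence $\xi_k\ge1/50$. ∎

*Proof of Remark 4.4.* Steps 3 and 4 combine different steps only through a union bound, so they apply to fresh batches. Condition (12) holds for all of the first $N$ batches with probability $1-o(1)$.

In Step 5, different batches are compared only through their means. Up to $O(a^2)$, the displacement under the composed maps is a function of the initial first coordinate with total variation $O(R+a)=O(1)$. So any two batches satisfying (12) have means within $O(a^2)$ of each other after the same maps. For the lower bound in (14), compare with batch $K+1$. For the upper bound, compare with the batch of the last step at which $m<b$. No errors accumulate, and the rest of the proof is unchanged. ∎

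### A.4 Proof of Theorem 4.5

Let $\omega:[0,\infty)\to[-1,1]$ be smooth, with $\omega(s)=s$ on $[0,\frac12]$, $\omega\ge0$ on $[0,1]$, $\omega\le0$ on $[1,\infty)$, and $\omega=-1$ on $[2,8]$. In part 1 take $\omega=-1$ on $[8,\infty)$. In part 2 take $\omega=0$ on $[9,\infty)$.

Given an open set $U$ and a width $w$, put $t(x)=\operatorname{dist}(x,U^c)$ and $\psi=\omega(t/w)$. Call $g+\lambda\psi$ *admissible* if $g$ is $\Lambda$-Lipschitz and $\frac12\le\lambda\le6$.

**Lemma A.1.** *Let $w\le1/(100\Lambda)$ and $a\le w^2/16$. For $x\notin U$ and $y\in U$ there are $y'\notin U$ and $\Delta>0$, with $|y'-y|\le|x-y|$, such that every admissible $h$ satisfies*
$$h(y')+\frac{|x-y'|^2}{2a}\le h(y)+\frac{|x-y|^2}{2a}-\Delta .$$

*Proof.* Put $r=|x-y|$ and $t=t(y)\in(0,r]$.

If $r\le2a\Lambda$, let $y'$ be a nearest point of $U^c$ to $y$. Here $t\le w/2$, so the decrease is at least
$$\frac t{2w}-\Lambda t-\frac{2rt+t^2}{2a}\ge46\Lambda t .$$

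If $r>2a\Lambda$, take $y'=x$. The decrease is at least $r(r/2a-\Lambda)+\lambda\psi(y)$, and the first term is positive. If $t\le w$, the second term is nonnegative. If $t>w$, the first term exceeds $7$ and the second is at least $-6$. ∎

Suppose that $Y^{k-1}$ avoids $U$ but $Y^k$ does not. Let $Y'$ be obtained from $Y^k$ by applying the lemma to each particle in $U$. If the supremum defining $D^{\mathcal H}(P_{Y'}\|Q)$ can be restricted to admissible critics, then $Y'$ has a strictly smaller objective than $Y^k$. That is a contradiction. It thus suffices to justify this restriction and to show that $X^0$ avoids $U$.

For $P$ supported outside $U$,
$$J(g+\lambda\psi,P)=\int g\,dP-\log Z_g(\lambda),\qquad Z_g(\lambda)=\int e^{\lambda\psi}\,d\pi,\qquad \pi=e^gQ .$$
The function $Z_g$ is convex. Critics with infinite $\pi$ can be discarded.

**Part 1.** Let $C=\{dQ/dP_0\ge eN/\delta\}$, which we may assume nonempty. Put $\rho=1/\Lambda$, $w=\rho/(100n)$ and $U=\{\operatorname{dist}(\cdot,C)<\rho\}$. On $U$ we have $dQ/dP_0\ge N/\delta$. So $P_0(U)\le\delta/N$, and $X^0$ avoids $U$ with probability at least $1-\delta$.

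Let $W=\{0<t\le w\}$. We claim that $\pi(t\ge2w)\ge3\pi(W)$ for every $g\in\mathcal H_0$. Choose a Borel nearest-point map $\Pi$ onto $C$. For $j=1,\dots,4$, put
$$F_j(x)=\kappa_jx+(1-\kappa_j)\Pi(x),\qquad\kappa_j=1-2jw/\rho .$$
Since $t\ge\rho-\operatorname{dist}(\cdot,C)$, points of $W$ have distance to $C$ in $[\rho-w,\rho)$. Points of $F_j(W)$ therefore have distance to $C$ in $[\rho-(2j+1)w,\rho-2jw)$. So the four images are disjoint and lie in $\{t\ge2w\}$.

A nearest-point map is monotone, so $|F_j(x)-F_j(y)|\ge\kappa_j|x-y|$. Thus $F_j$ multiplies volumes by at least $\kappa_j^n\ge0.92$. It moves points of $W$ by at most $8w$, and so multiplies the density of $\pi$ by at least $e^{-16\Lambda w}\ge0.84$. Hence $\pi(F_j(W))\ge\frac34\pi(W)$, which proves the claim.

It follows that
$$Z_g'(\tfrac12)\le\big(e^{1/2}-3e^{-1/2}\big)\pi(W)\le0 .$$
So for each $g$, an optimal $\lambda\in[-1,1]$ lies in $[\frac12,1]$, as required.

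**Part 2.** Take $U=\{x_1>z\}$, $\Lambda=4b$ and $w=1/(400b)$. The only kink of $\psi$ is convex, so $\psi$ is $O(b^2)$-semiconvex. The objective in (1) splits into a term for the first coordinate and a term for the others. We may therefore assume $n=1$.

Let $P$ be supported outside $U$, with mean $\bar y$ satisfying $|\bar y-b|\le2.5b$. Maximize the concave function $(\theta,\lambda)\mapsto J(\theta x+\lambda\psi,P)$ over the box $|\theta|\le4b$, $\frac12\le\lambda\le6$. We show that the maximizer is interior.

For $g=\theta x$ with $|\theta|\le4b$, the density of $\pi$ varies on $[z,z+9w]$ by a factor of at most $e^{45bw}<1.2$. Let $\pi_0$ be its minimum there. Then
$$\frac{Z_g'(1/2)}{w\pi_0}\le1.2e^{1/2}-6e^{-1/2}<0,\qquad
\frac{Z_g'(6)}{w\pi_0}\ge\int_0^{1/2}se^{6s}ds-\frac{1.2\cdot8}{6e}>0 .$$
So the optimal $\lambda$ is interior, and it is optimal over all of $\mathbb R$. In particular, the maximum over the box is at least the best affine value $\frac12(\bar y-b)^2$. On the other hand, throughout the box,
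$$J(\theta x+\lambda\psi,P)\le\tfrac12(\bar y-b)^2-\tfrac12(\theta-\bar y+b)^2+6 .$$
The maximizer thus has $|\theta|\le2.5b+\sqrt{12}<4b$. By concavity it is a global maximizer. So $D^{\mathcal H}(P\|Q)$ is attained at an admissible critic, and is at most $\frac12(\bar y-b)^2+6$.

With probability at least $1-Ne^{-z^2/2}$, all initial particles lie in $[-z,z]$. Then $D^{\mathcal H}(P_{Y^0}\|Q)\le2b^2+6\le\frac83b^2$. Comparing each step with staying in place, and using $\mathcal A\subseteq\mathcal H$, gives
$$\tfrac12\big(\operatorname{mean}(Y^k)-b\big)^2+\tfrac1{2a}\|Y^k-Y^{k-1}\|^2\le\tfrac83b^2 .$$
Since $\|Y'-Y^k\|\le\|Y^k-Y^{k-1}\|$, the mean of $Y'$ is within $2.31b(1+\sqrt a)\le2.5b$ of $b$. The preceding argument therefore applies to $P_{Y'}$, which completes the proof. ∎
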